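# Topographic Mapping of Metric Data Streams: A (1+ε)-Approximation in One Pass and Constant Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

Relational k-means, neural gas and self-organizing maps cluster objects which are known only through pairwise dissimilarities. Their patch versions read the data once and use constant memory, but come without a guarantee. We show that these resources suffice for a $(1+\varepsilon)$-approximation whenever the distances between objects and relational prototypes are nonnegative. This covers all metrics and all squared distances of positive semidefinite kernels.

For $k$ neurons, our algorithm reads $m$ objects in an arbitrary fixed order and stores $(k/\varepsilon)^{O(1)}$ objects and numbers, independently of $m$. With probability $3/4$ it returns a weighted sample which preserves the optimum within a factor $1+\varepsilon$. Every map trained on this sample then extends, in polynomial time, to a randomized assignment of all data whose expected cost is at most $1+\varepsilon$ times its sample cost.

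For metric min-sum clustering, the same guarantee holds with two passes and memory $(k\varepsilon^{-1}\log m)^{O(1)}$. This gives weak coresets without any dependence on dimension and answers a question of Dallal and Krauthgamer. Estimating the min-sum optimum in one pass requires $\Omega(2^k)$ bits.

**Keywords:** Neural gas, self-organizing maps, proximity data, data streams, coresets

## 1 Introduction

Sequences, graphs and texts are often compared by a dissimilarity measure which has no Euclidean representation. Such data can be clustered by minimizing the sum of dissimilarities within each cluster, divided by the size of the cluster [12, 13]. Neighborhood cooperation turns this objective into the dual cost functions of the self-organizing map (SOM) [9] and of neural gas (NG) [11]. All these costs involve the full dissimilarity matrix, which is too expensive for large data sets.

Hammer and Hasenfuss [11] therefore process the data in patches and carry a few weighted objects from one patch to the next. They regard these objects as sufficient statistics, and their experiments show little loss even for sorted data. This raises a basic question. Can a number of objects which does not grow with the stream really retain a nearly optimal map of non-Euclidean data, whatever their order?

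The closest results leave this question open. Streaming algorithms for metric k-median [2] yield constant factors for pairwise clustering, with memory polylogarithmic in the number $m$ of objects. Passing through medoids can itself lose a factor of two. For positive semidefinite kernels, Jiang et al. [14] reach $1+\varepsilon$ with memory $(k\varepsilon^{-1}\log m)^{O(1)}$. Cohen-Addad et al. [4] remove the dependence on $m$ for explicit vectors by encoding their coordinates. Small samples are also known to preserve cut values with additive error [1].

For the unnormalized variant, min-sum clustering, there are offline approximation schemes for fixed $k$ [8] and constant factor summaries [5]. Dallal and Krauthgamer [6] recently obtained $(1+\varepsilon)$-coresets and a three-pass algorithm, both exponential in the doubling dimension. They ask whether smaller *weak coresets* exist. These are weighted subsets which preserve the optimum and whose approximate solutions can be converted efficiently into solutions for all data.

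We answer the question about patches affirmatively, for every dissimilarity whose prototype distances are nonnegative (Theorem 6). One pass with memory $(k/\varepsilon)^{O(1)}$ produces, with probability $3/4$, a weak coreset for relational k-means, NG or SOM. Any training method can be used on it, and the method need not converge. To our knowledge, this memory bound is new even for kernel k-means. For min-sum clustering we remove the doubling dimension altogether, using two passes and memory polynomial in $k$, $1/\varepsilon$ and $\log m$ (Theorem 7). Two lower bounds show that one pass no longer suffices if the normalization is dropped, or if the dissimilarity is merely within a constant factor of a metric (Theorem 8).

The algorithm differs from that of [11] in two places. Objects are discarded by a randomized rule whose errors do not accumulate, and the winner rule is replaced by a randomized assignment. We build on priority sampling [7], importance sampling for clustering [3, 16], the local scales of Mettu and Plaxton [18], the regularity argument of Trevisan, Tulsiani and Vadhan [19], and sample compression [17]. The main obstacle is that a sample of constant size cannot estimate the cluster sizes by which the cost is divided. We overcome it by a monotonicity argument which keeps the inestimable part of a cluster as fictitious mass in the analysis.

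We first define the cost functions. We then show when a weighted sample can replace the data, and how to obtain such a sample in one pass. Min-sum clustering and the lower bounds follow.

## 2 Relational Topographic Maps

### Cost Functions

Let $X$ be a set of $m$ objects with a symmetric, nonnegative dissimilarity matrix $D=(d(x,y))$ with zero diagonal. Distinct objects may have dissimilarity zero. An algorithm can evaluate $d$ on objects in its memory. An object or a real number occupies one memory cell, and time counts arithmetic operations and evaluations of $d$. We use the conventions $0/0=0\cdot\infty=0$ and $c/0=\infty$ for $c>0$.

A *measure* is a nonnegative vector $\mu$ on $X$, and $e_x$ is the unit mass at $x$. We write $\mu(\varphi)=\sum_x\mu(x)\varphi(x)$ and $\langle\mu,\nu\rangle=\mu^tD\nu$, also for signed vectors. For $\theta\in\{0,1\}$ put
$$F(\mu)=\langle\mu,\mu\rangle/\mu(1)^\theta,\qquad F(0)=0 .$$

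A *ranking* of $k$ neurons is a permutation matrix $\Pi$. Its $k^2$ entries are indexed by *slots* $j=(\text{neuron},\text{rank})$. A map is specified by coefficients $b_{ij}\ge0$, and a ranking gives neuron $i$ the weight
$$h_i(\Pi)=\sum_j b_{ij}\Pi_j .$$
We require $\max_i h_i(\Pi)=1$ for every ranking. Given object weights $w$ and an *assignment* $\sigma$ of rankings to the objects of positive weight, the cost is
$$E_w(\sigma)=\sum_{i=1}^kF(\mu_i),\qquad \mu_i(x)=w(x)\,h_i(\sigma(x)).$$
We denote its minimum for $w\equiv1$ by OPT.

For $\theta=1$ this includes, up to a constant factor, the three dual cost functions considered in [11]. For k-means, $h_i$ indicates the winner. For NG, $h_i=\exp(-\text{rank of }i/\lambda)$. For SOM, $h_i$ is the neighborhood strength between $i$ and the winner. Min-sum clustering has $\theta=0$ and the coefficients of k-means.

### Proper Dissimilarities

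A relational prototype is a probability vector $\alpha$ on $X$. Its distance to an object is
$$\mathrm{dist}(x,\alpha)=[D\alpha]_x-\tfrac12\alpha^tD\alpha .$$
We call $D$ *proper* if this number is nonnegative for all $x$ and $\alpha$.

**Theorem 1** *Metrics, squared Euclidean distances, and sums of proper dissimilarities are proper. If $D$ is proper, then $\sqrt d$ satisfies the triangle inequality, and $F$ with $\theta=1$ is nondecreasing and concave in each single entry of $\mu$.*

**Proof:** For a metric, average $d(y,y')\le d(x,y)+d(x,y')$ over independent $y,y'$ with distribution $\alpha$. In the Euclidean case, $\mathrm{dist}(x,\alpha)$ is the squared distance from $x$ to the mean of $\alpha$. Sums are proper by linearity.

If $D$ is proper, a prototype with masses $t$ at $y$ and $1-t$ at $y'$ gives
$$d(y,y')\le d(x,y)/(1-t)+d(x,y')/t .$$
The infimum over $0<t<1$ is $(\sqrt{d(x,y)}+\sqrt{d(x,y')})^2$.

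Finally, let $\mu(x)=0$ and $\mu(1)=n>0$. Then
$$\frac{\partial}{\partial t}F(\mu+te_x)=\frac{2n^2\,\mathrm{dist}(x,\mu/n)}{(n+t)^2},$$
which is nonnegative and nonincreasing in $t$. For $n=0$ the function vanishes. □

Throughout Section 3 we assume that $\theta=1$ and $D$ is proper, or that $\theta=0$ and $\sqrt d$ satisfies the triangle inequality. In both cases $d(x,y)\le2d(x,z)+2d(z,y)$, and $F$ is nondecreasing and concave in each entry.

A *rule* maps each object to a doubly stochastic matrix. It is applied by decomposing this matrix into permutation matrices and drawing one of them, independently for each object. By Jensen's inequality, applied to one object at a time, the expected cost is at most the cost of the doubly stochastic matrices themselves. With access to all of $D$, choosing the best permutation for each object in turn achieves the same bound deterministically.

## 3 Weighted Samples

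In this section we fix an importance function $s:X\to(0,\infty)$ and numbers $S,L\ge1$ and $\hat R\ge0$, with $\sum_xs(x)\le S$. They will be constructed in Sections 4 and 5.

### Loads

Consider weights $w\ne0$ and an assignment $\sigma$. Put $m_i=\mu_i(1)$, and let $c_i$ minimize $\langle\mu_i,e_c\rangle$ over objects $c$ of positive weight. Define
$$G=E_w(\sigma)+\hat R,\qquad q_i(x)=\frac1{m_i}+\frac{m_i^{1-\theta}d(x,c_i)}{G},\qquad \ell(x,\Pi)=\sum_ih_i(\Pi)q_i(x),$$
with $q_i=\infty$ if $m_i=0$. We call $\ell$ the *load*. It measures how much an object adds to the sizes and costs of the clusters, in relative terms.

For $m_i>0$, averaging over $c$ gives $m_i^{1-\theta}\langle\mu_i,e_{c_i}\rangle\le F(\mu_i)$. Hence
$$\mu_i(q_i)\le2,\qquad \sum_yw(y)\,\ell(y,\sigma(y))\le2k. \tag{1}$$
For $m_i,G>0$ we also have
$$d(x,y)\le2d(x,c_i)+2d(y,c_i)\le2Gm_i^\theta q_i(x)q_i(y). \tag{2}$$

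The *default ranking* $\Pi^*(x)$ minimizes $\ell(x,\cdot)$. Finding it is a linear assignment problem. We call $w$ *controlled* if, for every assignment $\sigma$,
$$\ell(x,\Pi^*(x))\le Ls(x)\quad\text{for all }x\in X .$$

Suppose now that $m_i,G>0$ and $0<\zeta\le1/4$. Split $\mu_i=\mu_i^0+\beta_i$ into two measures. A measure $\nu'$ is a *copy* of $\nu$ if $\delta=\nu'-\nu$ satisfies
$$|\delta(1)|\le\zeta m_i,\qquad|\langle\delta,\xi\rangle|\le\zeta Gm_i^\theta\,\xi(q_i)\quad\text{for }\xi\in\{\nu,\nu',\beta_i,e_{c_i}\}. \tag{3}$$
The next theorem shows that $\beta_i$ need not be reproduced, even if it holds almost all the mass of the cluster.

**Theorem 2** *Let $\mu'$ be a copy of a copy of $\mu_i^0$, and let $\omega$ be a measure with $\omega(q_i)\le\zeta$. Then $F(\mu'+\omega)\le F(\mu_i)+60\zeta G$.*

**Proof:** Since $q_i(c_i)=1/m_i$, (3) implies $|\delta(q_i)|\le2\zeta$. By (1), each of the three measures $\nu$ in the chain therefore satisfies $(\nu+\beta_i)(q_i)\le3$. Each copying step changes $\langle\nu+\beta_i,\nu+\beta_i\rangle$ by
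$$\langle\delta,\nu+\nu'+2\beta_i\rangle\le6\zeta Gm_i^\theta .$$
By (2), adding $\omega$ contributes at most $2Gm_i^\theta(6\zeta+\zeta^2)\le13\zeta Gm_i^\theta$. The mass of $\mu'+\beta_i+\omega$ is at least $(1-2\zeta)m_i$. Monotonicity and $F(\mu_i)\le G$ give
$$F(\mu'+\omega)\le F(\mu'+\beta_i+\omega)\le\frac{F(\mu_i)+25\zeta G}{1-2\zeta}\le F(\mu_i)+60\zeta G .$$
□

### Sampling

The *sample of rate $N$* is the set $Y$ which contains each $x$ independently with probability $p(x)=\min\{1,Ns(x)\}$. Its weights are $w=1/p$ on $Y$ and $w=0$ elsewhere. Given $0<\gamma\le1$, a function $\varphi$ is *well estimated* if $|w(\varphi)-\sum_x\varphi(x)|\le\gamma$. We need the following form of the sample compression argument [17].

**Theorem 3** *For each $z\in X^n$, fix at most $H$ functions $\varphi$ with $|\varphi|\le s$. If $N$ exceeds a suitable polynomial in $n$, $\log H$, $S$ and $1/\gamma$, then with probability at least $0.99$ all functions belonging to tuples $z\in Y^n$ are well estimated.*

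**Proof:** Fix $z$ and $\varphi$. The terms $(w(x)-1)\varphi(x)$ are independent and centered. They are bounded by $1/N$ and have total variance at most $S/N$. For $N\ge2n/\gamma$, the objects occurring in $z$ contribute at most $\gamma/2$. The sum of the other terms is independent of the event $z\in Y^n$. By Bernstein's inequality, its absolute value exceeds $\gamma/2$ with probability at most $2\exp(-N\gamma^2/(10S))$.

Each coordinate of a tuple either repeats an earlier one or is a new object. Thus $\sum_z\Pr(z\in Y^n)\le(n+NS)^n$, and the total failure probability is at most
$$2H(n+NS)^n\exp(-N\gamma^2/(10S)).$$
□

### Out of Sample Extensions

Randomized rules are needed even for metrics. Take classes $A_1,A_2,B$ of sizes $m/4,m/4,m/2$. Let distinct objects have distance 3 within $A_1$ and within $A_2$, distance 2 between $B$ and the rest, and distance 4 otherwise. For 2-means, sharing $B$ equally between $A_1$ and $A_2$ costs $(11/4+o(1))m$. A deterministic function of the dissimilarities to $o(m)$ stored objects treats all unstored members of a class alike. Its cost per object is therefore, up to $o(1)$, one of $23/8$, $3$ and $15/4$.

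We now construct a suitable rule. For an accuracy $0<\eta<1$ put
$$\zeta=\frac{\eta}{60k},\qquad U=\frac{4kL}{\zeta},\qquad\gamma=\frac{\zeta}{2k^2U}.$$
Given $w$ and $\sigma$, call an object $y$ of positive weight *good* if $\ell(y,\sigma(y))\le Us(y)$, and *bad* otherwise. By (1),
$$w(s\,1_{\rm bad})\le2k/U. \tag{4}$$
Let $\sigma^0$ equal $\sigma$ on good objects and the zero matrix elsewhere. Put $\mu_i^0=w\,h_i(\sigma^0)$ and $\beta_i=\mu_i-\mu_i^0$.

Now let $w$ be the sample weights. For each slot $j$, take the maxima
$$\tau_j=\max\frac1{s(y)},\qquad\tau_{ij}=\max\frac{d(y,c_i)}{s(y)}$$
over the good objects with $\sigma_j(y)=1$. Define
$$X_j=\{x\in X:\ 1\le\tau_js(x)\text{ and }d(x,c_i)\le\tau_{ij}s(x)\text{ for all }i\}.$$
If no good object uses $j$, put $X_j=\emptyset$ and ignore the slot. With $W_{ij}(y)=2\tau_{ij}+2\tau_jd(y,c_i)$ we have
$$d(x,y)\le W_{ij}(y)\,s(x)\qquad(x\in X_j,\ y\in X). \tag{5}$$
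The *tests* of slot $j$ are the functions
$$\pm s,\qquad\pm1/\tau_j,\qquad\pm d(\cdot,y)/W_{ij}(y)\quad(y\in Y,\ i\le k),$$
set to zero outside $X_j$. Every test satisfies $|\varphi|\le s$.

Let $P(x)$ be the polytope of nonnegative $k\times k$ matrices whose row and column sums share a common value in $[0,1]$, and whose entry $j$ vanishes unless $x\in X_j$. It contains $0$, and $\sigma^0(y)\in P(y)$ for $y\in Y$. Let $I_j$ be the matrix with a single one in slot $j$.

**Algorithm 1: Extension of an Assignment**

> **input** weighted sample $(Y,w)$, assignment $\sigma$;
>
> **begin**
>
> if $G=0$, return the rule $\Pi^*$;
>
> set $f:=0$;
>
> **while** some test $\varphi$ of some slot $j$ has $w(\varphi\cdot(\sigma_j^0-f_j))>\gamma$:
>
> > replace $f(x)$ by the Euclidean projection of $f(x)+\dfrac{\gamma\,\varphi(x)}{2S\,s(x)}I_j$ onto $P(x)$;
>
> set $a(x):=1-\sum_jf_j(x)/k$;
>
> return the rule $x\mapsto f(x)+a(x)\Pi^*(x)$;
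>
> **end.**

The function $f$ is stored explicitly only on $Y$. At any other object it is evaluated by replaying the list of steps, which requires $s(x)$ and the dissimilarities from $x$ to $Y$. Each projection is a strictly convex quadratic program with identity Hessian and constraint coefficients $0,\pm1$. It takes $k^{O(1)}$ arithmetic operations [10].

**Theorem 4** *If $N$ exceeds a suitable polynomial in $k,S,L,1/\eta$, then the sample of rate $N$ has the following properties with probability at least $0.99$.*

*(a) If the constant weight $1$ is controlled, then $\min_\sigma E_w(\sigma)\le\mathrm{OPT}+\eta(\mathrm{OPT}+\hat R)$.*

*(b) If $w$ is controlled, then for every assignment $\sigma$ on $Y$, Algorithm 1 stops within $4kS^2/\gamma^2$ steps. Its rule has expected cost at most $E_w(\sigma)+\eta(E_w(\sigma)+\hat R)$ on $X$.*

**Proof:** We apply Theorem 3 once, to all functions named in the two parts.

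(a) Fix an optimal assignment of $X$, and form $m_i,c_i,G,q_i,\mu_i^0,\beta_i$ for the constant weight 1. If $G=0$, its restriction to $Y$ has cost zero. Otherwise we require $s\,1_{\rm bad}$ to be well estimated and, for each $i$ with $m_i>0$, also
$$\frac{\mu_i^0}{Um_i}\qquad\text{and}\qquad\frac{\mu_i^0\cdot D\xi}{2UGm_i^\theta\,\xi(q_i)}\quad\text{for }\xi\in\{\mu_i^0,\beta_i,e_{c_i}\}\cup\{e_y:y\in Y\}.$$
These functions are bounded by $s$, because of (2) and $\mu_i^0q_i\le Us$. Each depends on at most one sample object. The bounds for the $e_y$ extend by summation to every measure on $Y$. Since $2U\gamma\le\zeta$, the measure $w\mu_i^0$ is a copy of $\mu_i^0$.

Let good sample objects keep their rankings, and give bad ones their default rankings. By (4), the latter contribute measures $\omega_i$ with
$$\omega_i(q_i)\le L(2k/U+\gamma)\le\zeta .$$
Neurons with $m_i=0$ stay empty, since all loads used are finite. Every measure is a copy of itself, so Theorem 2 applies. Summing over $i$ proves (a).

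(b) If $G=0$, a finite load forces $d(x,c_i)=0$ whenever $h_i>0$. The default rule then has cost zero. Assume $G>0$.

*Termination.* We require $s$ to be well estimated, so that $w(s)\le2S$. The potential
$$\sum_yw(y)s(y)\,\|\sigma^0(y)-f(y)\|^2$$
starts at a value of at most $2kS$. Projection does not increase the distance to $\sigma^0(y)\in P(y)$. Each step therefore lowers the potential by at least
$$2\,\frac{\gamma}{2S}\,\gamma-\Big(\frac{\gamma}{2S}\Big)^2\,2S=\frac{\gamma^2}{2S}.$$
This proves the bound on the number of steps.

*Compression.* The function $f$ on all of $X$ is determined by the centers $c_i$, the objects attaining the maxima $\tau_j,\tau_{ij}$, the set of used slots, and the list of steps. This description consists of polynomially many sample objects and bits. It does not involve the real numbers $b_{ij}$, $m_i$ or $G$.

For every such description, we require the following functions to be well estimated:

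- the function $sa$;
- the products $f_j\varphi$ for all tests $\varphi$ of $j$;
- the functions $f_j\cdot Df_{j'}/f_{j'}(W_{ij})$, where $f_{j'}$ is read as a measure on $X$.

Each needs at most one further sample object for its description. All are bounded by $s$, the last kind by (5). Hence Theorem 3 covers all assignments $\sigma$ at once.

*Copies.* Fix $i$ with $m_i>0$. A good object $y$ using slot $j$ satisfies $b_{ij}q_i(y)\le Us(y)$. Consequently
$$b_{ij}\tau_j\le Um_i,\qquad b_{ij}\tau_{ij}\le UGm_i^{\theta-1},\qquad b_{ij}W_{ij}\le2UGm_i^\theta q_i. \tag{6}$$
Let $\delta_j$ be either $w(f_j-\sigma_j^0)$ or $(1-w)f_j$, with pointwise products. Both are supported on $X_j$. For every measure $\xi$ on $Y$,
$$|\delta_j(1)|\le\gamma\tau_j,\qquad|\langle\delta_j,\xi\rangle|\le\gamma\,\xi(W_{ij}).$$
In the first case this is the stopping condition. In the second it holds because the functions above are well estimated. In that case it also holds for each $\xi=f_{j'}$, and hence for $\xi=h_i(f)$.

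Multiply by $b_{ij}$, sum over the at most $k^2$ slots, and use (6) and $2k^2U\gamma=\zeta$. It follows that $w\,h_i(f)$ is a copy of $\mu_i^0$, and that $h_i(f)$ is a copy of $w\,h_i(f)$.

*Defaults.* By (4) and the tests $\pm s$, we have $w(sa)\le2k/U+k\gamma$. Since $sa$ is well estimated, $\omega_i=a\,h_i(\Pi^*)$ satisfies
$$\omega_i(q_i)\le L\sum_xs(x)a(x)\le L(2k/U+2k\gamma)\le\zeta .$$
If $m_i=0$, neither a used slot nor a default ranking gives weight to neuron $i$. Theorem 2 now bounds the cost of the doubly stochastic matrices by $E_w(\sigma)+\eta G$. Drawing rankings does not increase this cost in expectation. □

## 4 Patch Clustering

The importance of an object depends on data which may arrive much later. We therefore need a buffer which retains a sample before its distribution is known.

### The Priority Buffer

**Algorithm 2: Priority Buffer with Parameter $M$**

> **begin**
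>
> set $B:=\emptyset$;
>
> **repeat**
>
> > add the next patch of at most $M^2$ objects to $B$, each with an independent priority $u_x$, uniform in $(0,1)$;
> >
> > **while** $|B|>M^2$:
> >
> > > for $x\in B$, let $d_M(x)$ be the $M$-th smallest value of $d(x,y)$ over $y\in B$ with $u_y<u_x$, or $\infty$ if there are fewer than $M$ such objects;
> > >
> > > delete an object which minimizes $d_M(x)/u_x$;
>
> **until** the stream ends;
>
> return $B$ and its priorities;
>
> **end.**

For the analysis, assume that $\sqrt d$ satisfies the triangle inequality. Fix a nonempty set $A\subseteq X$ of at most $\kappa$ objects, which the algorithm need not know. Put $r(x)=d(x,A)$ and $R=\sum_xr(x)$. Partition $X$ into the receptive fields of the objects $c\in A$, with each $c$ in its own field, and let $n_c$ be their sizes. Define
$$s_A(x)=\min_{c\in A}\Big(\sqrt{d(x,c)/(8R)}+1/\sqrt{n_c}\Big)^2 .$$
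The definition and the triangle inequality give
$$\sum_xs_A(x)\le3\kappa,\qquad s_A\ge\frac r{8R},\qquad\big|\sqrt{s_A(x)}-\sqrt{s_A(y)}\big|\le\sqrt{\frac{d(x,y)}{8R}}. \tag{7}$$

The *core* $C_c$ consists of the objects $y$ in the field of $c$ with $d(y,c)\le2R/n_c$. It has at least $n_c/2$ elements. If $c$ attains the minimum for $x$, then all $y\in C_c$ satisfy
$$s_A(x)\ge\frac1{n_c},\qquad d(x,y)\le16R\,s_A(x),\qquad s_A(y)\ge\frac1{4n_c}. \tag{8}$$
The second inequality follows from $d(x,y)\le2d(x,c)+4R/n_c$. For the third, apply (7) to $x,c$ to obtain $s_A(c)\ge1/n_c$, and then to $c,y$.

**Theorem 5** *Let $A$ be independent of the priorities, $N\ge800\kappa$ and $M\ge1200N\kappa$. With probability at least $0.97$, the final buffer has both of the following properties.*

*(a) It contains every $x$ with $u_x\le Ns_A(x)$.*

*(b) For every $x\in X$ it contains some $y$ with $d(x,y)\le16R\,s_A(x)$ and $u_y\le200\kappa\,s_A(x)$.*

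**Proof:** Put $\Lambda=400R/M$. Call $x$ *far* if $4r(x)>\Lambda u_x$, and *marked* if $u_x\le4Ns_A(x)$. The expected number of objects of each kind is at most $M/100$. With probability at least $0.98$, there are fewer than $M$ of each kind in all of $X$. Assume this event.

At any deletion, the buffer holds more than $M^2\ge(\kappa+1)M$ objects. Some field therefore contains $M+1$ buffered objects which are not far. Let $x$ have the largest priority among them. The other $M$ satisfy
$$d(x,y)\le2r(x)+2r(y)\le\Lambda u_x .$$
Hence the minimum of $d_M(x)/u_x$ is at most $\Lambda$ at every deletion.

Every deleted object $x$ thus has $M$ witnesses $y$ with $u_y<u_x$ and $d(x,y)\le\Lambda u_x$. Suppose that $u_x\le Ns_A(x)$. Then
$$d(x,y)/(8R)\le50Ns_A(x)/M\le s_A(x)/4 ,$$
and (7) gives $s_A(y)\ge s_A(x)/4$. All $M$ witnesses would be marked, a contradiction. This proves (a).

The smallest priority in $C_c$ has expectation at most $2/n_c$. With probability at least $0.99$, it is at most $200\kappa/n_c$ for every $c$. Given $x$, choose $c$ as in (8) and let $y\in C_c$ have the smallest priority. Then $u_y\le800\kappa s_A(y)$, so $y$ is retained by (a). Now (8) gives (b). □

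The witnesses in this proof may themselves be deleted later, and there is no union bound over time. This is why the length of the stream does not enter.

### The One-Pass Guarantee

**Theorem 6** *Let $D$ be proper, $\theta=1$ and $0<\varepsilon\le1/2$, and fix any map as in Section 2. There is an algorithm which reads $X$ once, in an arbitrary fixed order, with memory $(k/\varepsilon)^{O(1)}$ and time $m(k/\varepsilon)^{O(1)}$. With probability at least $3/4$, it returns a weighted subset $(Y,w)$ with the following properties.*

*(a) $\min_\sigma E_w(\sigma)\le(1+\varepsilon)\,\mathrm{OPT}$.*

*(b) Every assignment $\sigma$ on $Y$ can be extended to a rule whose expected cost on $X$ is at most $(1+\varepsilon)E_w(\sigma)$. Computing the rule from the memory contents, and applying it to one object, each take time $(k/\varepsilon)^{O(1)}$.*

**Proof:** Run three buffers $B_1,B_2,B_3$ in parallel, with independent priorities. Their parameters are fixed in advance, large enough for the three applications of Theorem 5 below. All further computation takes place after the pass.

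*Reference objects.* Let $R^*$ be the minimum of $\sum_xd(x,A)$ over sets of at most $k$ objects. The centers of an optimal assignment satisfy
$$\mathrm{OPT}\ge\sum_{i,x}h_i(\sigma(x))\,d(x,c_i)\ge R^* .$$
Apply Theorem 5(b) to $B_1$ and a set attaining $R^*$, and sum over $x$. This gives $\sum_xd(x,B_1)\le48kR^*$. From now on, condition on $B_1$, put $A=B_1$, and let $\kappa=k^{O(1)}$ be its capacity. Thus $R\le48k\,\mathrm{OPT}$.

*Importances.* Apply Theorem 5 to $B_2$ and $A$, and compute
$$\hat R=5\max_{y\in B_2}\frac{r(y)}{u_y},\qquad s(x)=600\kappa\min_{y\in B_2}\Big(u_y+\frac{d(x,y)}{\hat R}\Big).$$
Suppose $R>0$ and let $V=\max_{x\in X}r(x)/u_x$. A union bound gives $\Pr(V>100R)\le0.01$, and independence gives $\Pr(V<R/5)\le e^{-5}$. If $V\ge R/5$, the maximizing object has $u_x\le5r(x)/R\le40s_A(x)$, so it lies in $B_2$. Outside the failure events we obtain
$$R\le\hat R\le500R\le24000k\,\mathrm{OPT}. \tag{9}$$
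This also holds for $R=0$.

By (7) and a union bound, with probability at least $0.99$ all $y\in X$ satisfy $s_A(y)\le300\kappa u_y$. Then, for all $x$ and $y$,
$$s_A(x)\le2s_A(y)+\frac{d(x,y)}{4R}\le600\kappa\Big(u_y+\frac{d(x,y)}{\hat R}\Big).$$
Together with Theorem 5(b), this yields
$$s_A\le s\le Ks_A,\qquad K=130000\kappa^2 .$$
We may therefore take $S=3\kappa K$.

*The sample.* Condition also on the second buffer. Put $L=48k$ and $\eta=\varepsilon/(72000k)$, and choose $N=(k/\varepsilon)^{O(1)}$ large enough for Theorem 4 and for the use of Theorem 3 below. With the priorities of the third buffer,
$$Y=\{x:u_x\le Ns(x)\}$$
is a sample of rate $N$. Theorem 5(a), applied with $KN$ in place of $N$, shows that $Y\subseteq B_3$. So $Y$ and $w$ can be computed.

*Control.* Consider the cores occurring in (8). The at most $\kappa$ functions $1_{C_c}/(4n_c)$ are bounded by $s$, and each has sum at least $1/8$. Theorem 3 with accuracy $1/16$ gives $w(C_c)\ge n_c/4$ for all of them. The constant weight 1 satisfies the same inequality.

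Take either weight function, any assignment $\sigma$ and any $x\in X$, and choose $c$ as in (8). By (1), some $y\in C_c$ of positive weight has
$$\ell(y,\sigma(y))\le8k/n_c\le8k\,s_A(x).$$
Since $q_i(x)\le2q_i(y)+2d(x,y)/G$ and $G\ge R$,
$$\ell(x,\sigma(y))\le16k\,s_A(x)+32k\,s_A(x)\le Ls(x).$$
Both weight functions are therefore controlled.

*Conclusion.* The failure probabilities add up to less than $1/4$. Theorem 4(a) and (9) prove (a). For (b), let $C$ be the expected cost of the rule of Algorithm 1. Since $\mathrm{OPT}\le C$, Theorem 4(b) and (9) give
$$C\le(1+\varepsilon/3)E_w(\sigma)+(\varepsilon/3)\,C .$$
Hence $C\le(1+\varepsilon)E_w(\sigma)$. All buffer capacities are $(k/\varepsilon)^{O(1)}$, and each object is deleted at most once from each buffer. This gives the bounds on time and memory. □

In particular, the sample optimum is within a factor $1+\varepsilon$ of OPT in both directions. An $\alpha$-approximate map of the sample yields expected cost at most $\alpha(1+\varepsilon)^2\,\mathrm{OPT}$. Exhaustive search achieves $\alpha=1$ in additional time $\exp((k/\varepsilon)^{O(1)})$ and polynomial memory.

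Neither the pass nor the events used for (b) depend on the coefficients $b_{ij}$. Part (b) thus holds for all neighborhood functions simultaneously, and the lattice or the annealing schedule may be chosen after the data have passed.

## 5 Min-Sum Clustering and the Limits of One Pass

### Two Passes without Normalization

**Theorem 7** *Assume that $\sqrt d$ satisfies the triangle inequality, as it does for metrics and squared metrics, and let $m\ge2$. For min-sum clustering, the conclusions of Theorem 6 hold with two passes and with $(k\varepsilon^{-1}\log m)^{O(1)}$ in place of $(k/\varepsilon)^{O(1)}$.*

**Proof:** Put $\rho=\sqrt d$. By the Cauchy–Schwarz inequality, the centers of an optimal partition satisfy
$$\sum_i\mu_i(\rho(\cdot,c_i))\le\sum_i\sqrt{F(\mu_i)}\le\sqrt{k\,\mathrm{OPT}} .$$
In the first pass, count the objects and run Algorithm 2 with dissimilarity $\rho$. Call its output $A$, and put $r(x)=\rho(x,A)$ and $Z=\sum_xr(x)$. Theorem 5(b) gives $Z\le48k\sqrt{k\,\mathrm{OPT}}$. We set $\hat R=Z^2=O(k^3\,\mathrm{OPT})$.

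Group the objects by their nearest element of $A$ and by their level
$$\max\big\{\lceil\log_2r(x)\rceil,\ \lfloor\log_2(r_{\max}/m)\rfloor\big\},$$
where $r_{\max}=\max_xr(x)$ and $\log_20=-\infty$. There are at most $S=k^{O(1)}\log m$ groups, up to a constant factor. Members $x,y$ of one group satisfy $r(x)\le2r(y)+Z/m$. Let $s(x)$ be the reciprocal of the size of the group of $x$.

In the second pass, compute $Z$. For each group keep its size and the $100NS$ objects with the smallest fresh priorities. When the running maximum of $r$ grows, merge the groups which fall into the lowest level. With probability at least $0.99$, the sample of rate $N$ has at most $100NS$ elements and is therefore retained. By Theorem 3 we may also assume that the weight of each group is within a factor two of its size. Then $w(1)\le2m$ and $w(r)\le6Z$. The constant weight 1 has the same properties.

It remains to check control. For any assignment and any nonempty cluster $i$,
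$$m_i\,r(c_i)\le\mu_i(r)+\mu_i(\rho(\cdot,c_i))\le7\sqrt G .$$
If $y$ lies in cluster $i$ and $x$ lies in the group of $y$, then
$$\rho(x,c_i)\le3r(y)+Z/m+\rho(y,c_i)\le4\rho(y,c_i)+23\sqrt G/m_i .$$
Squaring gives $q_i(x)\le1059\,q_i(y)$. By (1), some $y$ in the group of $x$ has load at most $4k\,s(x)$. Both weight functions are thus controlled with $L=O(k)$. Apply Theorem 4 with $\eta$ a sufficiently small multiple of $\varepsilon/k^3$, and conclude as in Theorem 6. □

With the deterministic rounding of Section 2, the sample is a weak coreset as defined in [6, Section 1.4]. Its size involves a higher power of $\log m$ than the coreset constructed there, but no dimension parameter.

### Lower Bounds

We say that an algorithm estimates the optimum within a factor $\alpha$ if its output lies in $[\mathrm{OPT},\alpha\,\mathrm{OPT}]$ with probability at least $3/4$.

**Theorem 8**

*(a) Estimating the relational 2-means optimum within a factor below $6/5$ in one pass requires $\Omega(m)$ bits on streams of length at most $m$. This holds even if $d$ is within a factor 8 of a pseudometric and objects have $O(\log m)$ bits.*

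*(b) Estimating the min-sum optimum for $k\ge2$ clusters within a factor $2^k$ in one pass requires $\Omega(2^k)$ bits. This holds even for $2^{O(k^2)}$ points on the line with integer coordinates of $O(k^2)$ bits.*

**Proof:** Suppose Alice holds a subset of an $n$-element set and Bob holds an element $v$. Deciding membership with error at most $1/4$ from one message of Alice requires $\Omega(n)$ bits [15]. In both reductions, her message is the memory state of the algorithm.

(a) Use objects $x_0,\dots,x_n$ at mutual dissimilarity zero, and objects $o_v,o_v'$ for $1\le v\le n$. Put $d(x_v,o_v)=d(x_v,o_v')=1/8$, and give all other distinct pairs dissimilarity 1. Replacing $1/8$ by 1 yields a pseudometric. Alice presents $x_0$ and the $x_u$ with $u$ in her set. Bob appends $o_v,o_v'$.

If $x_v$ is present, the cluster $\{x_v,o_v,o_v'\}$ and its complement cost $5/6$. Otherwise one of Bob's objects lies in a cluster of size $t\ge2$, which costs at least $2(t-1)/t\ge1$.

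(b) Put $Q=2^{2k+5}$ and $x_u=\sum_lu_lQ^{k-l}$ for $u\in\{0,1\}^k$. If $u$ and $u'$ first differ at position $l$, then
$$Q^{k-l}/2\le|x_u-x_{u'}|\le2Q^{k-l}.$$
Alice presents the points of her set. For each $l$, Bob appends $Q^{l+1}$ copies of the point $z_l$ obtained by flipping bit $l$ of $v$.

If $x_v$ is absent, put each $x_u$ with the copies of $z_l$, where $l$ is the first position at which $u$ differs from $v$. This cluster has diameter at most $2Q^{k-l-1}$. If it holds $n_l$ of Alice's points, at most $4n_lQ^{l+1}$ of its ordered pairs have positive distance. The total cost is therefore at most $2^{k+3}Q^k$.

Suppose $x_v$ is present. If its cluster contains at least half the copies of some $z_l$, the cost is at least $Q^{k+1}/2$. Otherwise each $z_l$ has at least $Q^{l+1}/(2k)$ copies in one of the other $k-1$ clusters. Two indices $l<l'$ share such a cluster, which costs at least $Q^{k+l'+2}/(4k^2)\ge Q^{k+1}$. The optimum thus exceeds the bound for absent $x_v$ by a factor of at least $2^{k+1}$. □

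In part (a), the distance from $x_v$ to the prototype halfway between $o_v$ and $o_v'$ is $-1/8$. A single object can then lower the cost of a cluster by joining it, which properness excludes.

## 6 Discussion

Patch clustering rests on the expectation that a fixed number of weighted objects can stand in for an arbitrarily long stream of dissimilarity data. We have shown that a suitable choice of objects achieves this, with relative error $\varepsilon$, for relational k-means, NG and SOM on all proper dissimilarities. No embedding, bound on the dimension, or assumption on the distribution of the data is needed. Since sums of proper dissimilarities are proper, a squared distance between labels may be added, as in supervised relational NG [11].

The polynomials in our bounds have large degrees, which we have not optimized. The results establish what is possible with memory independent of the stream, and they do not yet provide practical patch sizes. It remains open whether memory nearly linear in $k$ suffices, and whether Theorem 6 extends to squared metrics which are not proper.
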